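# Finite-sample Wald tests for balanced stepped wedge designs with multivariate normal outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint modelling of several endpoints can improve precision in a stepped wedge cluster randomized trial (SW-CRT), but the weights that produce the gain must be estimated from the available clusters. The resulting Wald tests are calibrated by asymptotics and simulation. In this article, we prove a finite-sample guarantee. We consider the normal multivariate linear mixed model with $I$ clusters, $L$ endpoints and equal cluster-period sizes, with covariance matrices estimated by the analysis of variance. Suppose that $\nu=I-2-2L-\sqrt L$ is positive. Multiplying each standard error by $\{(I-2)/\nu\}^{1/2}$ and using the $t$-distribution with $\nu$ degrees of freedom then controls the type I error of the co-primary test, for every allocation and all intracluster correlations. For $L\ge2$, no rule of this form with $\nu=I-d$ and $d<2L$ is valid for all designs, and the customary $I-2L$ rule without rescaling is not always valid. For $\nu>4$, we also bound the variance inflation and the loss of power, uniformly over the correlations. The guarantee follows from a general inequality for feasible generalized least squares with independent Wishart error strata, which extends the Hsu–Hájek inequality from fixed to estimated weights.

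## 1 Introduction

In a stepped wedge cluster randomized trial (SW-CRT), clusters move from control to intervention at randomly assigned times [1]. The intervention effect can be estimated both within clusters and between clusters. A linear mixed model combines the two comparisons with weights that depend on the intracluster correlation coefficients (ICCs).

Davis-Plourde, Taljaard and Li [2] developed power calculations for SW-CRTs with $L$ continuous endpoints under a multivariate linear mixed model (MLMM). They showed that, with known covariance parameters, the joint model can estimate each effect more precisely than a separate analysis. To allow for estimation of those parameters, they suggested a $t$ reference distribution with $I-2L$ degrees of freedom, where $I$ is the number of clusters. They checked this rule by simulation for two endpoints and left guidance for three or more open. The question matters because the gain comes from an estimated matrix of weights. Fitting these weights lowers the reported variance and raises the true variance, and both effects grow with $L$.

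Existing theory does not settle the question. Degrees-of-freedom rules for longitudinal cluster trials are supported mainly by simulation [3,4], and the corrections of Rothenberg [5] and Kenward and Roger [6] are asymptotic. Finite-sample bounds are available for *fixed* weights. Hsu [7], Hájek [8] and Mickey and Brown [9] showed that the smallest stratum degrees of freedom give a conservative $t$-test. Later work treats multivariate comparisons with proportional covariances [10,11] and the Behrens–Fisher interval [12]. For *estimated* weights, the distribution theory is exact when the covariance estimate is a single unstructured Wishart matrix [13].

With two or more strata and estimated weights, the null distribution depends on the unknown covariances. This is the classical setting of recovery of inter-block information and estimation of a common mean [14,15]. Exact or conservative procedures based on other pivots are known there [16–18], as are covariance bounds for feasible generalized least squares (FGLS) [19]. One can also manufacture a single Wishart matrix by pairing residuals across strata [20], but the resulting estimate depends on the pairing. To our knowledge, no analogue of the Hsu–Hájek bound is available for the Wald statistic itself, even with one endpoint.

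This article provides such a bound. If FGLS uses $q$ overidentifying restrictions, removing $2q+\sqrt q$ degrees of freedom from the smallest stratum suffices, and the leading term $2q$ cannot be reduced. In the MLMM, $q=L$. Section 2 describes the model and the estimator. Section 3 gives the level guarantee, shows that a correction of this kind is needed, bounds variance and power, and treats closed-cohort designs and arbitrary correlation structures. Section 4 revisits the planning example of [2], and Section 5 discusses limitations. Proofs are in the Appendices.

## 2 Modelling Multivariate Outcomes with Estimated Covariances

Consider a cross-sectional SW-CRT with $I$ clusters, $T$ periods and $N$ subjects in every cluster-period. All clusters start under control and finish under intervention, and at least two sequences are used. The MLMM of [2] for the vector of $L$ outcomes is

$$
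Y_{ijk}=\beta_0+\beta_j+X_{ij}\delta+\mathbf b_i+\mathbf s_{ij}+\epsilon_{ijk}. \tag{1}
$$

Here $X_{ij}$ is the intervention indicator. The cluster effects $\mathbf b_i$, cluster-period effects $\mathbf s_{ij}$ and errors $\epsilon_{ijk}$ are independent centred normal vectors with unrestricted covariance matrices $\Sigma_b$, $\Sigma_s$ and $\Sigma_\epsilon\succ0$. Define

$$
A=\Sigma_s+\Sigma_\epsilon/N,\qquad B=A+T\Sigma_b,
$$

$$
a=\sum_{i,j}(X_{ij}-\bar X_{i\cdot}-\bar X_{\cdot j}+\bar X)^2,\qquad b=T\sum_i(\bar X_{i\cdot}-\bar X)^2 .
$$

Both design constants are positive.

The analysis uses two least squares fits.

1. Regress the cluster-period means on $X_{ij}$ with fixed cluster and period effects. Let $\hat\delta_A$ be the coefficient and $\hat A$ the residual mean square matrix, on $m=(I-1)(T-1)-1$ degrees of freedom.
2. Regress the cluster means on $\bar X_{i\cdot}$ with an intercept. Let $\hat\delta_B$ be the coefficient and $\hat B$ be $T$ times the residual mean square matrix, on $n=I-2$ degrees of freedom.

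Cluster means are independent of the deviations from them. Normal regression theory therefore gives four independent statistics,

$$
\hat\delta_A\sim\mathcal N(\delta,A/a),\quad \hat\delta_B\sim\mathcal N(\delta,B/b),\quad m\hat A\sim\mathcal W_L(m,A),\quad n\hat B\sim\mathcal W_L(n,B), \tag{2}
$$

where $\mathcal W$ denotes the Wishart distribution.

With known covariances, the generalized least squares (GLS) estimator has covariance $\Omega=(aA^{-1}+bB^{-1})^{-1}$. This is the matrix derived in [2]. We study its feasible version,

$$
\hat\Omega=(a\hat A^{-1}+b\hat B^{-1})^{-1},\qquad
\hat\delta=\hat\Omega\,(a\hat A^{-1}\hat\delta_A+b\hat B^{-1}\hat\delta_B),\qquad
w_l=\hat\delta_l/\hat\Omega_{ll}^{1/2}. \tag{3}
$$

The estimates $\hat A$ and $\hat B$ are used without truncation to enforce $\hat B\succeq\hat A$. They differ in finite samples from the maximum likelihood estimates used in [2], and our results for model (1) concern the statistics (3).

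For co-primary endpoints, the null hypothesis is that $\delta_l\le0$ for at least one $l$. The intersection-union test (IU-test) with critical value $c$ rejects when $w_l>c$ for every $l$. Its *size* is the supremum of the rejection probability over the null hypothesis and the covariance matrices. We write $t_\nu$ for a Student variable, and $t_\alpha(\nu)$ and $z_\alpha$ for upper Student and normal quantiles. The value of $\nu$ need not be an integer.

## 3 Design Considerations: Type I Error and Power in Finite Samples

### 3.1 A Student Bound for Estimated Weights

The main inequality holds in a more general setting. Let

$$
y\sim\mathcal N_r(F\theta,\Sigma),\qquad \Sigma=\sum_{g=1}^G\Sigma_g\succ0,\qquad \hat\Sigma=\sum_{g=1}^G\hat\Sigma_g,\qquad n_g\hat\Sigma_g\sim\mathcal W_r(n_g,\Sigma_g). \tag{4}
$$

The statistics $y,\hat\Sigma_1,\dots,\hat\Sigma_G$ are independent, the $n_g$ are positive integers, and the $\Sigma_g$ are arbitrary positive semidefinite matrices. The known matrix $F$ has $r-q$ linearly independent columns, so $q\ge1$ counts the overidentifying restrictions. We assume that $\hat\Sigma$ is almost surely invertible, which is automatic if every $n_g\ge r$. Put

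$$
\hat\Omega=(F^\top\hat\Sigma^{-1}F)^{-1},\qquad \hat\theta=\hat\Omega F^\top\hat\Sigma^{-1}y .
$$

The following theorem is proved in Appendices A and B.

**Theorem 1.** *Under (4), let $n=\min_g n_g$ and suppose that $\nu=n-2q-\sqrt q>0$. For every fixed vector $\lambda\ne0$ and every $x\ge0$,*

$$
\Pr\left\{\sqrt{\frac{\nu}{n}}\;\frac{\lambda^\top(\hat\theta-\theta)}{(\lambda^\top\hat\Omega\lambda)^{1/2}}>x\right\}\le\Pr(t_\nu>x).
$$

With fixed weights, the ratio of reported to true variance is linear in $\hat\Sigma$, and the Hsu–Hájek bound follows from Jensen's inequality. With estimated weights, this ratio is no longer concave. We bound it below by a concave function built from the smallest eigenvalue of a rescaled covariance estimate. Rotation invariance then controls the Laplace transform of this lower bound.

To apply Theorem 1 to (2), stack $\hat\delta_A$ and $\hat\delta_B$ into $y$, and take $\Sigma_1=\operatorname{diag}(A/a,0)$ and $\Sigma_2=\operatorname{diag}(0,B/b)$. Then $r=2L$, $q=L$ and $n=I-2$. The IU-test can reject under the null only if $w_l>c$ for an endpoint with $\delta_l\le0$. This proves the next result.

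**Theorem 2.** *Under model (1), suppose that $\nu=I-2-2L-\sqrt L>0$. For $0<\alpha<1/2$, let*

$$
c_\alpha=\sqrt{\frac{I-2}{\nu}}\;t_\alpha(\nu). \tag{5}
$$

*The IU-test based on (3) with critical value $c_\alpha$ has size at most $\alpha$. For every fixed $\lambda\neq0$, the interval $\lambda^\top\hat\delta\pm c_{\alpha/2}(\lambda^\top\hat\Omega\lambda)^{1/2}$ covers $\lambda^\top\delta$ with probability at least $1-\alpha$.*

The critical value depends only on $I$, $L$ and $\alpha$. It can be written into a protocol without any knowledge of the ICCs.

### 3.2 How Much Correction Is Needed

Let $h=b/(a+b)$ be the between-cluster share of the treatment contrast. The standard design, with equal allocation to all $T-1$ sequences, has $h=(T-1)/(2T)$. The design with equal allocation to only the first and last sequences has $h=(T-2)/T$. The next theorem bounds the size from below (proof in Appendix C).

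**Theorem 3.** *Fix $L\ge2$, $T\ge3$ and $0<\alpha<1/2$, and put $z=z_\alpha$. Let $I\to\infty$ by replicating a fixed design. Under model (1), the IU-test based on (3) with critical value $z(1+K/I)+o(1/I)$ satisfies*

$$
\liminf_{I\to\infty} I\,(\mathrm{size}-\alpha)\ge z\phi(z)(K_*-K),
$$

*where $\phi$ is the standard normal density and*

$$
K_*=h(L-1)+\frac{2T}{T-1}h(1-h)+\frac{1+z^2}{4}\left\{h^2+\frac{(1-h)^2}{T-1}\right\}.
$$

*In particular:*

*(a) In the standard design with $0.025\le\alpha<1/2$, for any fixed $d$, the critical value $t_\alpha(I-d)$ gives size greater than $\alpha$ for all sufficiently large $I$. This includes $d=2L$.*

*(b) If (5) is used with $\nu=I-d$ for a fixed $d<2L$, there is a stepped wedge design whose replicates give size greater than $\alpha$ for all sufficiently large $I$.*

Part (a) shows that subtracting a fixed number of degrees of freedom is not enough on its own. Doing so moves the quantile by $O(I^{-2})$, whereas estimating the weights has an effect of order $I^{-1}$.

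Once the standard error is rescaled, Theorem 2 and part (b) place the best rule that is valid for all designs between

$$
\nu=I-2L-2-\sqrt L\qquad\text{and}\qquad \nu=I-2L .
$$

The charge of two degrees of freedom per endpoint proposed in [2] therefore has the correct leading term.

For two endpoints, the excess identified in part (a) is small, about $0.05/I$ when $T=5$ and $\alpha=0.05$. It can be substantial with many endpoints. In the same design with $L/I\to1/3$, the size under the $I-2L$ rule is asymptotically at least $0.098$ (Appendix C).

### 3.3 Variance of the Estimator and Power

Let $C$ be the correlation matrix of $\Omega$, let $\Phi_C$ be the distribution function of $\mathcal N(0,C)$, and put $\eta_l=\delta_l/\Omega_{ll}^{1/2}$. With known covariances, the IU-test has power $\Phi_C(\eta-c\mathbf 1)$. This is the normal version of the power formula in [2]. The next theorem bounds the cost of estimating the covariances (proof in Appendix D).

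**Theorem 4.** *Under model (1), suppose that $\nu=I-2-2L-\sqrt L>4$, and let*

$$
\varepsilon=\frac{2L+\sqrt L+5}{2(\nu-4)} .
$$

*Then the estimator in (3) is unbiased and $\Omega\preceq\operatorname{cov}(\hat\delta)\preceq(1+\varepsilon)\Omega$. For every $\delta$ and every $c\ge0$,*

$$
\Pr(w_1>c,\dots,w_L>c)\ \ge\ \Phi_C(\eta-c\mathbf 1)-\frac{L(L+2)}{24}\left(\varepsilon+\frac{c^2}{I-2}\right).
$$

For fixed $L$ and $\alpha$, we have $c_\alpha=z_\alpha+O(1/I)$. The test of Theorem 2 therefore loses only $O(1/I)$ power relative to the IU-test with known covariances, uniformly over designs, effects and ICCs.

The covariance bound also carries the efficiency comparison of [2] over to estimated weights. Whenever the known-covariance univariate variance exceeds $(1+\varepsilon)\Omega_{ll}$, the feasible joint estimator is more precise than that univariate analysis.

### 3.4 Extensions to Closed Cohorts and Arbitrary Correlation Structures

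A closed-cohort design adds a subject effect with covariance $\Sigma_\gamma$ to model (1). The distributions in (2) continue to hold with $B=A+T(\Sigma_b+\Sigma_\gamma/N)$. Theorems 2 and 4 use only (2), so they apply unchanged.

The correlation model can be dropped when each sequence contains enough clusters. Suppose that the vectors of cluster-period means are independent and normal, with the means in (1) and an arbitrary covariance matrix $\Psi_g\succ0$ in sequence $g$. This allows correlation decay, lagged dependence between endpoints and variances that change with treatment.

The stacked vector $y$ of Section 3.1 equals $\sum_gH_g\bar Y_{(g)}$ for known matrices $H_g$, where $\bar Y_{(g)}$ averages the $I_g$ clusters in sequence $g$. Let $\hat\Psi_g$ be their sample covariance matrix. Then

$$
\hat\Sigma=\sum_gH_g\hat\Psi_gH_g^\top/I_g
$$

satisfies (4). By Theorem 1, FGLS based on this estimate gives a valid IU-test with $q=L$ and $n=\min_gI_g-1$, provided that $n>2L+\sqrt L$.

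Theorem 1 also covers the Graybill–Deal estimator of the common mean of $G$ normal populations in dimension $L$, for which $q=(G-1)L$.

## 4 Application to a Planning Example

The example in [2] plans a trial of shared decision-making in home care, using the standard design with $T=5$, $N=12$ and $L=2$. The standardized effects are $(0.30,0.35)$. The within-period ICCs are $(0.006,0.029)$, the between-period ICCs are $(0.00002,0.0068)$, and the intra-subject correlation is $0.58$. The other between-endpoint ICCs are zero. With $I=16$, these values give $a=6$, $b=4$ and $\eta=(3.18,3.28)$.

Table 1 compares three one-sided 5% tests: the uncorrected Wald test, the test of Theorem 2, and the exact $t$-test based only on $\hat\delta_A$. The *margin* is the first endpoint's effect divided by its known-covariance standard error, minus the critical value. It is a first-order indicator of power and is computed directly from the formulas.

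**Table 1.** Critical values and margins in the planning example.

| $I$ | $\nu$ | $t_{0.05}(I-4)$ | $c_{0.05}$ | Margin, uncorrected | Margin, Theorem 2 | Margin, within-cluster only |
|---|---|---|---|---|---|---|
| 16 | 8.6 | 1.78 | 2.35 | 1.40 | 0.83 | 0.79 |
| 20 | 12.6 | 1.75 | 2.12 | 1.81 | 1.44 | 1.09 |
| 24 | 16.6 | 1.72 | 2.01 | 2.17 | 1.89 | 1.36 |
| 32 | 24.6 | 1.70 | 1.89 | 2.80 | 2.61 | 1.83 |

One additional cluster per sequence restores the margin of the original 16-cluster plan. At 16 clusters, the guaranteed test is comparable to discarding the between-cluster information. From 20 clusters on, it has a clearly larger margin.

## 5 Discussion

We have shown that a Wald test with estimated matrix weights can be given a finite-sample level guarantee by a closed-form correction. The correction holds for all ICCs, has the best possible leading coefficient over stepped wedge designs, and costs $O(1/I)$ in power for a fixed number of endpoints.

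Several limitations remain. The results assume normality and a correctly specified mean, including a constant intervention effect. The reduction (2) requires equal cluster-period sizes. We have not covered maximum likelihood or restricted maximum likelihood estimates, which depend on $\hat\delta_A-\hat\delta_B$ and are usually truncated. Joint hypotheses about several contrasts are covered only through a multiplicity adjustment such as Bonferroni's.

The critical value (5) protects against designs with $h$ near one, so it is likely to be quite conservative in a small standard design. A bound that uses $h$ would be valuable. We also do not know whether the term $\sqrt q$ in Theorem 1 can be removed. Finally, the constants in Theorem 4 are too large for it to replace a power calculation in a small trial.

## Appendix A: Proof of Theorem 1

### A.1 Reduction to a variance ratio

Linear unbiased estimators of $\lambda^\top\theta$ have the form $x^\top y$ with $F^\top x=\lambda$. Let $x_*$ minimize $x^\top\Sigma x$ under this constraint, with minimum $\sigma^2$. Then $x_*$ is $\Sigma$-orthogonal to $\ker F^\top$.

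Let $P$ be the matrix whose first column is $x_*/\sigma$ and whose other $q$ columns form a $\Sigma$-orthonormal basis of $\ker F^\top$. Thus $P^\top\Sigma P=\mathbf I_{q+1}$. Index coordinates by $0,\dots,q$, let $e=(1,0,\dots,0)^\top$, and put

$$
S=nP^\top\hat\Sigma P .
$$

The unbiased weights are exactly the vectors $\sigma Pv$ with $v_0=1$. FGLS selects the vector $v=e+\beta$, with $\beta\perp e$, that minimizes $v^\top Sv$. The first-order condition gives

$$
\beta^\top Sv=0. \tag{A1}
$$

The reported variance is $\lambda^\top\hat\Omega\lambda=\sigma^2v^\top Sv/n$. Given $\hat\Sigma$, the estimation error is $\mathcal N(0,\sigma^2\|v\|^2)$. Hence

$$
\frac{\lambda^\top(\hat\theta-\theta)}{(\lambda^\top\hat\Omega\lambda)^{1/2}}=\frac{Z}{\sqrt{R/n}},\qquad R=\frac{v^\top Sv}{\|v\|^2}, \tag{A2}
$$

where $Z$ is standard normal and independent of $R$.

### A.2 Four lemmas

The first lemma averages over the pairings of Scheffé [20].

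**Lemma 1.** *Let $M\sim\mathcal W_r(n,\Sigma)$. For every nonnegative convex function $f$ on symmetric matrices, $\mathbb Ef(n\hat\Sigma)\le\mathbb Ef(M)$.*

*Proof.* Write $n_g\hat\Sigma_g=\sum_{k\le n_g}\xi_{gk}\xi_{gk}^\top$ with independent $\xi_{gk}\sim\mathcal N(0,\Sigma_g)$. Independently, take uniform permutations $\pi_g$ of $\{1,\dots,n_g\}$ and uniform signs $s_g$. The vectors $\zeta_k=\sum_gs_g\xi_{g,\pi_g(k)}$, $k\le n$, are independent $\mathcal N(0,\Sigma)$. So $M=\sum_{k\le n}\zeta_k\zeta_k^\top$ has the stated law.

Averaging over the signs removes the cross terms. Averaging over the permutations then gives $\mathbb E(M\mid\xi)=n\hat\Sigma$. Jensen's inequality completes the proof. ∎

For $\kappa>1$, let $\Lambda=\operatorname{diag}(1,\kappa,\dots,\kappa)$ and define

$$
\mu_\kappa(S)=\min_{x\ne0}\frac{x^\top Sx}{x^\top\Lambda^{-1}x}.
$$

This is the smallest eigenvalue of $\Lambda^{1/2}S\Lambda^{1/2}$. It is concave in $S$, being a minimum of linear functions, and it satisfies $\mu_\kappa\le S_{00}$.

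**Lemma 2.** *With $\rho=(\kappa-1)^2/(4\kappa)$,*

$$
R\ge\mu_\kappa-\rho\,(S_{00}-\mu_\kappa).
$$

*In addition, $1+2\|\beta\|^2\le S_{00}/\mu_2$.*

*Proof.* Put $s=v^\top Sv$ and $J=\beta^\top S\beta$. By (A1), $S_{00}=s+J$. Taking $x=e+\tau\beta=v+(\tau-1)\beta$ in the definition of $\mu_\kappa$ gives

$$
s+(\tau-1)^2J\ge\mu_\kappa\left(1+\tau^2\|\beta\|^2/\kappa\right). \tag{A3}
$$

Choose $\tau=2\kappa/(\kappa+1)$. Then $(\tau-1)^2=\rho/(1+\rho)$ and $\tau^2/\kappa=1/(1+\rho)$. Multiplying (A3) by $1+\rho$ gives

$$
s+\rho S_{00}\ge\mu_\kappa(\rho+\|v\|^2).
$$

Thus $R\ge\mu_\kappa-\rho(S_{00}-\mu_\kappa)/\|v\|^2$. The first claim follows because $\|v\|\ge1$ and $S_{00}\ge\mu_\kappa$. The second claim is (A3) with $\tau=\kappa=2$. ∎

Set $\omega=q/2+\sqrt q/4$, so that $\nu=n-4\omega$. The next lemma is a one-dimensional fact, proved in Appendix B.

**Lemma 3.** *Let $Y\sim\operatorname{Beta}(q/2,1/2)$ and $\psi(k)=\mathbb Ee^{-kY}$. Then $k^\omega\psi(k)$ is nondecreasing for $k>0$.*

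**Lemma 4.** *Let $p=(\kappa-1)/(2\kappa)$. For $t>0$ and $0\le u<p$,*

$$
\mathbb E\exp\{-t\mu_\kappa(S)+u(S_{00}-\mu_\kappa(S))\}\le(1+2t)^{-n/2}\left(\frac{p+t}{p-u}\right)^{\omega}.
$$

*Proof.* The integrand is convex in $S$. By Lemma 1, we may therefore assume that $S\sim\mathcal W_{q+1}(n,\mathbf I)$.

Then $D=\Lambda^{1/2}S\Lambda^{1/2}$ has law $\mathcal W_{q+1}(n,\Lambda)$, and $D_{00}=S_{00}$. Comparing the underlying normal densities shows that this law has density $\kappa^{n/2}e^{-pD_{00}}$ with respect to $\mathcal W_{q+1}(n,\kappa\mathbf I)$. Write $\mathbb E_*$ for expectation under the latter law.

Let $\ell_0\le\dots\le\ell_q$ be the eigenvalues of $D$, so that $\ell_0=\mu_\kappa$. The law $\mathcal W_{q+1}(n,\kappa\mathbf I)$ is orthogonally invariant. Under it, we may write $D_{00}=\sum_j\ell_jo_j^2$, where $o$ is uniform on the unit sphere and independent of the eigenvalues. Consequently

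$$
D_{00}-\ell_0=Y\Gamma,\qquad Y=1-o_0^2,\qquad \Gamma=\sum_{j\ge1}(\ell_j-\ell_0)\,o_j^2/Y\ \ge 0 .
$$

The variable $Y$ has law $\operatorname{Beta}(q/2,1/2)$ and is independent of the direction $(o_1,\dots,o_q)/\sqrt Y$. It is therefore independent of $(\ell_0,\Gamma)$. Integrating out $Y$ gives

$$
\mathbb E e^{-t\mu_\kappa+u(S_{00}-\mu_\kappa)}=\kappa^{n/2}\,\mathbb E_*\!\left[e^{-(p+t)\ell_0}\,\psi\{(p-u)\Gamma\}\right].
$$

Since $S_{00}\sim\chi^2_n$, the same calculation gives

$$
(1+2t)^{-n/2}=\mathbb Ee^{-tS_{00}}=\kappa^{n/2}\,\mathbb E_*\!\left[e^{-(p+t)\ell_0}\,\psi\{(p+t)\Gamma\}\right].
$$

By Lemma 3, the first integrand is at most $\{(p+t)/(p-u)\}^\omega$ times the second. ∎

### A.3 Completion of the proof

Fix $t>0$ and choose $\kappa=(3+2t)/(1+2t)$. Then

$$
p=\frac1{3+2t},\qquad \rho=\frac1{(1+2t)(3+2t)},
$$

$$
p+t=\frac{(1+t)(1+2t)}{3+2t},\qquad p-t\rho=\frac{1+t}{(1+2t)(3+2t)}>0 .
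$$

The ratio of the last two quantities is $(1+2t)^2$. Lemma 2, followed by Lemma 4 with $u=t\rho$, yields

$$
\mathbb Ee^{-tR}\le(1+2t)^{-n/2+2\omega}=(1+2t)^{-\nu/2}=\mathbb Ee^{-t\chi^2_\nu}. \tag{A4}
$$

For $x\ge0$, Craig's formula [21] for the normal upper tail $\bar\Phi$ states that

$$
\bar\Phi(x)=\frac1\pi\int_0^{\pi/2}\exp\left(-\frac{x^2}{2\sin^2\varphi}\right)d\varphi .
$$

Integrating (A4) accordingly gives

$$
\mathbb E\,\bar\Phi\big(x\sqrt{R/\nu}\big)\le\mathbb E\,\bar\Phi\big(x\sqrt{\chi^2_\nu/\nu}\big)=\Pr(t_\nu>x).
$$

By (A2), the left side is the probability in Theorem 1. ∎

## Appendix B: Proof of Lemma 3

Notation in this appendix is local. Tilt the law of $Y$ by $e^{-kY}$, and let $m_j=m_j(k)$ be the $j$th moment of $1-Y$ under the tilted law. The density of $1-Y$ is then proportional to $\xi^{-1/2}(1-\xi)^{q/2-1}e^{k\xi}$ on $(0,1)$. Define

$$
g=-\frac{k\psi'(k)}{\psi(k)}=k(1-m_1),\qquad u=g-\frac q2,\qquad \vartheta=\frac{m_1}{1-m_1}.
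$$

We must show that $u\le\sqrt q/4$ for all $k>0$.

**Step 1: differential equations.** Integrating the derivative of $\xi^{j+1/2}(1-\xi)^{q/2}e^{k\xi}$ over $(0,1)$, and using $k-q/2=km_1+u$, gives

$$
(j+\tfrac12)(m_j-m_{j+1})+um_{j+1}=k(m_{j+2}-m_1m_{j+1}). \tag{B1}
$$

Since $m_1'=m_2-m_1^2>0$, the case $j=0$ implies

$$
u'=\frac gk\left(\frac12-u\vartheta\right),\qquad \vartheta'=\frac1g\left(\frac12+u\vartheta\right)>0. \tag{B2}
$$

We have $u(0+)=-q/2$, so there is nothing to prove if $u$ has no zero. Otherwise, $u'>0$ at every zero. Hence the zero $k_0$ is unique, and $u>0$ beyond it.

Whenever $u\vartheta=1/2$, we have $(u\vartheta)'=u\vartheta'>0$. Thus $u\vartheta$ crosses $1/2$ at most once. It follows that $u$ increases on an interval $[k_0,k_1)$, possibly unbounded, and decreases afterwards. It suffices to bound $u$ on this interval.

**Step 2: the value of $\vartheta$ at $k_0$.** At $k_0$, (B1) with $j=0$ gives

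$$
m_2-m_1^2=\frac{1-m_1}{2k_0}=\frac{(1-m_1)^2}{q}.
$$

Now use (B1) with $j=1$, together with $m_2\ge m_1^2$ and $m_3\ge m_2^2/m_1$:

$$
\tfrac32m_1(1-m_1)\ge\tfrac32(m_1-m_2)\ge k_0\frac{m_2}{m_1}(m_2-m_1^2)=\frac{m_2(1-m_1)}{2m_1}.
$$

So $m_2\le3m_1^2$. Therefore $(1-m_1)^2/q\le2m_1^2$, that is, $\vartheta(k_0)\ge(2q)^{-1/2}$.

**Step 3: an inequality free of $q$.** By (B2), $\{\log(g^2/k)\}'=-2u\vartheta/k\le0$ on $[k_0,k_1)$. Hence $g^2/k\le g(k_0)^2/k_0\le q/2$ there. Substituting in (B2) gives $u'+q\vartheta'/2\ge g/k$.

Put $y=u/\sqrt q$ and $x=(u+q\vartheta/2)/\sqrt q$. Then $x$ is strictly increasing on $[k_0,k_1)$, and $u\vartheta=2y(x-y)$. Therefore

$$
\frac{dy}{dx}\le f(x,y):=\frac12-2y(x-y). \tag{B3}
$$

By Step 2, the curve starts at $y=0$ with $x\ge\sqrt2/4$.

**Step 4: comparison.** Let $d=(5-\sqrt2)/4$. For $x\ge\sqrt2/4$, define

$$
s=\max(5/4-x,\,0)\in[0,d],\qquad \bar y(x)=\tfrac14(1-s^2/d^2).
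$$

The function $\bar y$ is continuously differentiable, with values in $[0,1/4]$. For $x\ge5/4$, we have $f(x,\bar y)\le0=\bar y'$. For $x\le5/4$, expansion gives

$$
\bar y'-f(x,\bar y)=\frac{s}{2d^2}\left(1-d^2-\frac34s+s^2-\frac{s^3}{4d^2}\right).
$$

Here $1-d^2>0.196$ and $s/(4d^2)\le1/(4d)<0.279$. The bracket is thus at least $0.196-0.75s+0.721s^2$. This quadratic is positive, because $0.75^2=0.5625<4(0.196)(0.721)$.

So $\bar y'\ge f(x,\bar y)$ throughout, and $y\le\bar y$ at the starting point. Since $f$ is locally Lipschitz, the comparison principle for (B3) gives $y\le\bar y\le1/4$. Hence $u\le\sqrt q/4$. ∎

## Appendix C: Proof of Theorem 3

**A limiting null distribution.** Fix $I$ with $n\ge L$, and set $\delta_1=0$. The statistic $w_1$ does not depend on $\delta_2,\dots,\delta_L$. Letting these effects tend to infinity shows that the size is at least $\Pr(w_1>c)$, for any covariance matrices.

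Take $A=\mathbf I_L$ and $T\Sigma_b=\operatorname{diag}(\tau^{-1},\tau,\dots,\tau)$. Write

$$
\hat B=B^{1/2}\hat B_0B^{1/2},\qquad \hat\delta_A=\delta+a^{-1/2}Z_A,\qquad \hat\delta_B=\delta+b^{-1/2}B^{1/2}Z_B,
$$

where $n\hat B_0\sim\mathcal W_L(n,\mathbf I)$ and $Z_A,Z_B$ are standard normal vectors. With $e_1$ the first coordinate vector, define

$$
U_A=\hat A_{11},\qquad U_B=1/(\hat B_0^{-1})_{11},\qquad Q=U_B^2\,\|\hat B_0^{-1}e_1\|^2-1 .
$$

By the partitioned Wishart theorem [22, Theorem 3.2.10], these variables are independent, with

$$
mU_A\sim\chi^2_m,\qquad nU_B\sim\chi^2_{n-L+1},\qquad Q\sim\chi^2_{L-1}/\chi^2_{n-L+2},
$$

the last being a ratio of independent chi-squares.

As $\tau\to\infty$, we have $B^{-1/2}\to e_1e_1^\top$. Hence $\hat\Omega\to(a\hat A^{-1}+be_1e_1^\top/U_B)^{-1}$. The first row of this limit is $(a/U_A+b/U_B)^{-1}e_1^\top\hat A/U_A$. It follows that, almost surely,

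$$
w_1\to\frac{\sqrt a\,Z_{A1}/U_A+\sqrt b\,e_1^\top\hat B_0^{-1}Z_B}{(a/U_A+b/U_B)^{1/2}} .
$$

This limit is conditionally normal given $\hat A$ and $\hat B_0$. Therefore

$$
\mathrm{size}\ \ge\ \mathbb E\,\bar\Phi(c\sqrt{R_*}),\qquad
R_*=\frac{(1-h)/U_A+h/U_B}{(1-h)/U_A^2+h(1+Q)/U_B^2}. \tag{C1}
$$

**Expansion.** Put $x=U_A-1$, $y=U_B-1$ and $\bar x=(1-h)x+hy$. To second order in $(x,y)$ and first order in $Q$,

$$
R_*=1+\bar x-2h(1-h)(x-y)^2-hQ+\cdots .
$$

Consequently

$$
\bar\Phi(c\sqrt{R_*})=\bar\Phi(c)+c\phi(c)\left\{-\frac{\bar x}2+h(1-h)(x-y)^2+\frac{hQ}2+\frac{1+c^2}{8}\bar x^2\right\}+O(|x|^3+|y|^3+Q^{3/2}).
$$

The left side is bounded, and it is smooth near the origin. The remainder bound therefore holds globally, uniformly for bounded $c$, and its expectation is $O(I^{-3/2})$. We have $\mathbb Ex=\mathbb Exy=0$ and, up to $O(I^{-2})$,

$$
\mathbb Ey=-\frac{L-1}I,\qquad \mathbb EQ=\frac{L-1}I,\qquad \mathbb Ex^2=\frac{2}{(T-1)I},\qquad \mathbb Ey^2=\frac2I .
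$$

Also $\bar\Phi(c)=\alpha-z\phi(z)K/I+o(1/I)$. Substitution in (C1) proves the main claim.

**Part (a).** The expansion $t_\alpha(\nu)=z\{1+(1+z^2)/(4\nu)\}+O(\nu^{-2})$ gives $K=(1+z^2)/4$. With $h=(T-1)/(2T)$,

$$
K_*-K=h(L-1)+(1-h)\left\{1-\frac{1+z^2}4\left(\frac32-\frac1{T-1}\right)\right\}.
$$

Since $L\ge2$ and $z\le2$, this is at least $(1-h)(T^2-6T+25)/\{8(T^2-1)\}$, which is positive.

**Part (b).** Here $K=(d-2)/2+(1+z^2)/4$. For the two-sequence design, $h=(T-2)/T$, so $K_*\to L-1+(1+z^2)/4$ as $T\to\infty$. If $d<2L$, then $K_*>K$ for a sufficiently large fixed $T$. ∎

**Two further consequences.** First, suppose that $L/I\to\gamma<1/2$. Then $t_\alpha(I-2L)\to z$, and in probability

$$
R_*\to\frac{1-h+h(1-\gamma)^{-1}}{1-h+h(1-\gamma)^{-3}} .
$$

For $h=2/5$ and $\gamma=1/3$, this limit is $8/13$, and $\bar\Phi(z_{0.05}\sqrt{8/13})>0.098$.

Second, consider (4) with a single stratum. By the same partitioned Wishart theorem, $R/n$ has the law of $R_*$ with $h=1$ and $L=q+1$. The expansion above then gives $K_*=q+(1+z^2)/4$. So Theorem 1 fails for large $n$ if $2q+\sqrt q$ is replaced by any number smaller than $2q$.

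## Appendix D: Proof of Theorem 4

**Variance.** We use the notation of Appendix A with $q=L$. Lemma 4 with $\kappa=2$ and $u=0$ gives

$$
\mathbb Ee^{-t\mu_2}\le(1+2t)^{-n/2}(1+4t)^\omega\le(1+2t)^{-\nu/2}.
$$

Hence

$$
\mathbb E\mu_2^{-2}=\int_0^\infty t\,\mathbb Ee^{-t\mu_2}\,dt\le\frac1{(\nu-2)(\nu-4)} .
$$

Lemma 1 gives $\mathbb ES_{00}^2\le n(n+2)$. By Lemma 2 and the Cauchy–Schwarz inequality,

$$
1+2\,\mathbb E\|\beta\|^2\le\frac{n+1}{\nu-4},
$$

which says that $\mathbb E\|\beta\|^2\le\varepsilon$. The estimator is conditionally unbiased, and $\operatorname{var}(\lambda^\top\hat\delta)=\lambda^\top\Omega\lambda\,(1+\mathbb E\|\beta\|^2)$ for every $\lambda\neq0$. This proves the first claim.

**Reduction of the power.** Let $\tilde\delta$ be the GLS estimator with known covariances. It is independent of $(\hat\delta_A-\hat\delta_B,\hat A,\hat B)$. The difference

$$
\Xi=\hat\delta-\tilde\delta=a(\hat\Omega\hat A^{-1}-\Omega A^{-1})(\hat\delta_A-\hat\delta_B)
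$$

has mean zero given $(\hat A,\hat B)$. By the variance bound, $\operatorname{cov}(\Xi)\preceq\varepsilon\Omega$.

Let $\tilde\Omega=\Omega F^\top\Sigma^{-1}\hat\Sigma\Sigma^{-1}F\Omega$. This matrix has mean $\Omega$. Also $\hat\Omega\preceq\tilde\Omega$, because the FGLS weights minimize the estimated variance. Put

$$
u_l=\tilde\Omega_{ll}/\Omega_{ll},\qquad x_l=\Xi_l/\Omega_{ll}^{1/2}-c(u_l-1)/2 .
$$

Since $\sqrt{u_l}\le(1+u_l)/2$, conditioning on $x$ shows that

$$
\text{power}\ \ge\ \mathbb E\,\Phi_C(\eta-c\mathbf 1+x). \tag{D1}
$$

Lemma 1 and the Wishart second moments give $\operatorname{var}(u_l)\le2/n$ and $\mathbb E(u_j-u_k)^2\le4(1-C_{jk}^2)/n$. With $\Delta=\varepsilon+c^2/n$, we obtain

$$
\mathbb Ex=0,\qquad \mathbb Ex_l^2\le\Delta,\qquad \mathbb E(x_j-x_k)^2\le2(1-C_{jk})\Delta. \tag{D2}
$$

**A uniform Hessian bound.** Write $\partial_j$ and $\partial_{jk}$ for the derivatives of $\Phi_C$ at a point $y$. For $Z\sim\mathcal N(0,C)$,

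$$
\partial_j=\phi(y_j)\Pr(Z_k-C_{jk}Z_j\le y_k-C_{jk}y_j\text{ for all }k\ne j).
$$

The probability is unchanged when $y$ moves along the $j$th column of $C$. Hence $\sum_kC_{jk}\partial_{jk}=-y_j\partial_j$, and

$$
x^\top\nabla^2\Phi_C\,x=-\sum_jy_j\partial_j\,x_j^2+\sum_{j<k}\partial_{jk}\left\{\frac{1-C_{jk}}2(x_j+x_k)^2-\frac{1+C_{jk}}2(x_j-x_k)^2\right\}.
$$

We have $|y_j\partial_j|\le(2\pi e)^{-1/2}$. For $j\ne k$, the derivative $\partial_{jk}$ is nonnegative and at most the bivariate normal density, so $\partial_{jk}\le\{2\pi(1-C_{jk}^2)^{1/2}\}^{-1}$. At every $y$, therefore,

$$
x^\top\nabla^2\Phi_C\,x\ \ge\ -\frac{\|x\|^2}{\sqrt{2\pi e}}-\sum_{j<k}\frac{(1+C_{jk})(x_j-x_k)^2}{4\pi(1-C_{jk}^2)^{1/2}} .
$$

Apply Taylor's theorem in (D1) and use (D2). The power is at least $\Phi_C(\eta-c\mathbf 1)$ minus

$$
\frac\Delta2\left\{\frac L{\sqrt{2\pi e}}+\frac{L(L-1)}{4\pi}\right\}\le\Delta\left\{\frac L8+\frac{L(L-1)}{24}\right\}=\frac{L(L+2)}{24}\,\Delta .\qquad ∎
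$$
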